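\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[numbers,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Rd}[1]{\mathcal{R}_{\downarrow #1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hX}{\widehat{X}}
\newcommand{\mybox}{\hfill$\Box$}

\title{A Short Proof of Generalization for Preference Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the generalization bound of Gunasekar, Koyejo and Ghosh for preference completion from partial rankings. The original argument combines a risk bound for vector valued classes with a random matrix estimate for the nuclear norm ball. Ours replaces the observed lists by Gaussian matrices, one at a time, and computes a second moment. Each replacement is justified by recentering at a maximizer of the remaining terms, which makes symmetrization unnecessary. The only result quoted is the bounded differences inequality. The bound holds for every sample size, and it remains true with its nuclear norm term deleted. Our constants are explicit and depend only on the list length and the margin. We show that such a dependence cannot be avoided, and that for a fixed margin its order in the list length is optimal.
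\end{abstract}

\section{Introduction}
In preference completion, each of $d_2$ entities ranks a few short lists drawn from $d_1$ items, and one wants to predict how other lists would be ranked. Gunasekar, Koyejo and Ghosh \cite{gkg} estimate a score matrix for this purpose by a convex program with a nuclear norm penalty. Their main theorem \cite[Theorem~3]{gkg} bounds the difference $\Delta(\hX)$ between the test loss and the training loss of the estimate $\hX$, scaled so that $\|\hX\|_F=1$. It states that for $n\ge c_0d_2\log d_2$ random lists of length $R$, and constants $K_1,K_2$, with probability greater than $1-\delta$,
\begin{equation}\label{eq:gkg}
\Delta(\hX)\le K_1\frac{\|\hX\|_*\log^{1/4}d}{\sqrt{d_1d_2}}\sqrt{\frac{d\log d}{Rn}}+K_2\sqrt{\frac{\log(2/\delta)}{n}}.
\end{equation}

Two observations shorten the proof of \eqref{eq:gkg}.
\begin{enumerate}
\item The scaling places $\hX$ in the Frobenius unit ball, and on this whole ball $\Delta$ is bounded by a multiple of the last term of \eqref{eq:gkg}. So the spectral norm of a random matrix never has to be estimated.
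\item If $X_0$ maximizes a function $F$, then $F(X)+\ip{G}{X-X_0}$ has the same maximum as $F(X)+\ip{G}{X-X_0}_+$. For a Gaussian $G$, the mean of this positive part is a Euclidean norm of $X-X_0$, which dominates the increments of a Lipschitz loss. A centered loss can therefore be traded directly for a linear function.
\end{enumerate}

The paper makes the following contributions.
\begin{itemize}
\item We prove \eqref{eq:gkg} for all $n\ge1$ and all $K_1\ge0$, including $K_1=0$ (Section~\ref{sec:gen}). The complete proof is Appendix~\ref{app:main} and has one lemma.
\item We examine what the constants, which \cite{gkg} leaves unspecified, must depend on, and we treat margins that are rescaled along with the estimate (Section~\ref{sec:const}). These complements are not used in the main proof.
\end{itemize}

\subsection{Notation}
We write $\|X\|_F$ and $\|X\|_*$ for the Frobenius and nuclear norms, $\ip{X}{Y}$ for the entrywise inner product, and $\cB=\{X\in\bR^{d_1\times d_2}:\|X\|_F\le1\}$. Let $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The letter $a$ denotes a position in $[d_1]\times[d_2]$, and $X_\omega$ is the vector of entries of $X$ in a set $\omega$ of positions. Our $n$ is the $|S|$ of \cite{gkg}. We take $d=d_1+d_2$; everything below also holds with $d=\max\{d_1,d_2\}$. Logarithms are natural.

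\section{Related Work}\label{sec:related}
\textbf{Preference Completion:} The only earlier argument for \eqref{eq:gkg} that we know is the one in \cite{gkg}. It quotes a risk bound of Bartlett and Mendelson \cite{bm} for vector valued classes, which rests on bounded differences, symmetrization and Slepian's inequality. It also quotes Srebro's estimate \cite{srebro} for the Rademacher complexity of the nuclear norm ball, which rests on Seginer's theorem on random matrices \cite{seginer}. That estimate concerns independently sampled entries, so a further step is needed to pass from lists to entries. Of these ingredients we keep only bounded differences.

\textbf{Vector Contraction:} The closest work in method is Maurer's vector contraction inequality \cite{maurer}, which extends an argument of Meir and Zhang \cite{mz}; see also Cortes et al.\ \cite[Lemma~5]{ckmy}. It gives the standard treatment of Lipschitz losses on a Frobenius ball (\cite[Section~4.2]{maurer}, \cite[Appendix~A.1]{sk}). There one introduces an independent second sample and random signs, removes the loss by a supremum over pairs of hypotheses and an exchange of the two, and finishes with a second moment. Given our first observation, that route also yields Theorem~\ref{thm:main}, with a slightly better numerical constant. We therefore do not claim the uniform bound on $\cB$ as a new fact.

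Three ideas in our proof come from this literature: replacing one summand while the others form an arbitrary offset, writing a norm as a Gaussian mean, and the final second moment. What we add is the recentering at a maximizer in Lemma~\ref{lem:replace}, which we have not seen used for this purpose. It acts on the centered loss itself, and so removes the second sample, the signs and the supremum over pairs.

\textbf{Comparison Inequalities:} Comparisons of expected suprema that allow an offset are known for Gaussian processes; see Vitale \cite{vitale}. Khribch and Ch\'erief-Abdellatif \cite{kc} use convex order to avoid symmetrization in contraction principles for sums with centered coefficients. Neither result is used here.

\section{Preference Completion from Partial Rankings}
We recall the model of \cite{gkg}. Fix a preference matrix $\Theta^*\in\bR^{d_1\times d_2}$, a noise matrix $W$, and monotone maps $g_1,\dots,g_{d_2}$. A \emph{list} is a set $\omega$ of positions in a single column $j$, and its scores are $y(\omega)=g_j((\Theta^*+W)_\omega)$. Scores may be tied, and only their order is used.

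\begin{definition}[$\epsilon$--margin Isotonic Set]\normalfont
For $y\in\bR^m$ and $\epsilon\ge0$, let
\[
\Rd{\epsilon}(y)=\{z\in\bR^m:\ z_i\le z_k-\epsilon\text{ whenever }y_i<y_k\}.
\]
If $y$ is a directed acyclic graph, the constraint is imposed on each edge $(i,k)$.
\end{definition}

\subsection{Monotone Retargeted Low Rank Estimator}
Let $\Omega_j$ be the set of observed positions in column $j$, and let $y^{(j)}$ be the partial order that the observations induce on it. Given a penalty $\lambda$ and a margin $\epsilon>0$, the estimate of \cite{gkg} is any
\begin{equation}\label{eq:est}
\hX\in\operatorname*{Argmin}_X\ \lambda\|X\|_*+\frac12\sum_{j=1}^{d_2}\ \min_{z\in\Rd{\epsilon}(y^{(j)})}\|X_{\Omega_j}-z\|_2^2 .
\end{equation}
Our bound is uniform in $X$, so it does not matter which minimizer is returned or how $\lambda$ is tuned.

\section{Generalization Error}\label{sec:gen}
The sampling scheme and the loss are those of \cite{gkg}.

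\begin{assumption}[Sampling]\label{ass:sampling}\normalfont
A random list $\omega$ consists of $R$ positions drawn uniformly without replacement from a uniformly chosen column. The training lists $\omega_1,\dots,\omega_n$ are independent copies of $\omega$.
\end{assumption}

\begin{definition}[Projection Loss]\normalfont
Let $\Phi(x,y)=\min_{z\in\Rd{\epsilon}(y)}\|x-z\|_2$. The loss of $X$ on a list, and its generalization gap, are
\[
\ell_\omega(X)=\Phi(X_\omega,y(\omega)),\qquad
\Delta(X)=\bE_\omega\,\ell_\omega(X)-\frac1n\sum_{s=1}^n\ell_{\omega_s}(X).
\]
\end{definition}

\begin{theorem}[Generalization Bound]\label{thm:main}
Let $n\ge1$, $\delta\in(0,1)$ and $L=1+\epsilon R^{3/2}/2$. Under Assumption~\ref{ass:sampling}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:main}
\max_{X\in\cB}\Delta(X)\le\sqrt{\frac{8\pi R}{n}}+L\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{equation}
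In particular, with probability greater than $1-\delta$, every estimate from \eqref{eq:est}, scaled so that $\|\hX\|_F=1$, satisfies \eqref{eq:gkg} with any $K_1\ge0$ and $K_2=7\sqrt R+\epsilon R^{3/2}/2$.
\end{theorem}

The number $L$ bounds the loss on $\cB$. The constants do not depend on $d_1$, $d_2$, $n$, $\delta$, $\lambda$, $\Theta^*$, $W$ or $(g_j)$.

\subsection{Constants and Scaling}\label{sec:const}
Our $K_2$ does depend on $R$ and $\epsilon$. A dependence on these parameters is implicit in \cite{gkg} as well, since the risk bound quoted there requires a loss in $[0,1]$ and contains a sum over the $R$ coordinates. The next result shows that \eqref{eq:gkg} would be false with absolute constants.

\begin{proposition}\label{prop:const}
The constants in \eqref{eq:gkg} have the following properties.
\begin{enumerate}
\item[(a)] Fix $R\ge2$ and $\epsilon>0$, and put $b=\epsilon\sqrt{(R^3-R)/12}$. If \eqref{eq:gkg} is valid for the estimator \eqref{eq:est} with $K_1,K_2\ge0$ depending only on $R$ and $\epsilon$, then $K_1+K_2\ge(b-1)/4$.
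\item[(b)] If \eqref{eq:gkg} is required simultaneously for all matrices with $\|X\|_F=1$, then $K_1+K_2$ must grow at least as fast as $\sqrt{\log R}$, even on instances with no ties and $L\le2$.
\item[(c)] If $nR\le d_1d_2$, then $\sqrt{8\pi R}$ may be replaced by $3$ in \eqref{eq:main}. Hence \eqref{eq:gkg} holds with $K_1=0$ and $K_2=5L$.
\end{enumerate}
\end{proposition}

By (a), for each fixed margin the order $R^{3/2}$ of $K_1+K_2$ in Theorem~\ref{thm:main} is optimal. By (c), when there are no more observations than matrix entries, an absolute multiple of the bound on the loss suffices. By (b), no uniform argument can give this for all $n$. We do not determine the best growth in $R$ when $\epsilon$ shrinks with $R$.

The scaling $\|\hX\|_F=1$ can be read in two ways. One may divide $\hX$ by its norm and keep the margin of the loss, as in Theorem~\ref{thm:main}. One may also divide $\hX$, $\lambda$ and $\epsilon$ by that norm together. Then \eqref{eq:est} continues to hold, but the margin depends on the data. The same proof covers this reading.

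\begin{proposition}\label{prop:scale}
With probability at least $1-\delta/2$, simultaneously for all $X\in\bR^{d_1\times d_2}$ and all margins $\epsilon>0$,
\[
\Delta(X)\le14\sqrt R\,\big(\|X\|_F+\epsilon R^{3/2}/2\big)\sqrt{\frac{\log(2/\delta)}{n}} .
\]
\end{proposition}

\section{Conclusion}
The generalization bound of \cite{gkg} follows from three facts: the estimate lies in the Frobenius unit ball, the loss is bounded there, and the loss on a list is Lipschitz in $R$ entries. One replacement lemma turns these facts into the bound. Since low rank plays no role, a guarantee that displays the benefit of the nuclear norm penalty would have to be sharper than \eqref{eq:gkg} in its last term.

\appendix
\section{Generalization Error}\label{app:main}
\subsection{Background}
The following standard inequality is used only to pass from an expectation to a probability.

\begin{theorem}[Bounded Differences \cite{mcd}]\label{thm:mcd}
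Let $Z$ be a real function of $n$ independent random variables that changes by at most $c$ when any one of them is changed. Then $\bP(Z>\bE Z+t)\le\exp(-2t^2/(nc^2))$ for all $t>0$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Suppose $y\in\bR^R$ takes $m$ distinct values. Put $q(y)_i=k-(m+1)/2$ when $y_i$ is the $k$th smallest of them. Then $\epsilon q(y)\in\Rd{\epsilon}(y)$ and $\|q(y)\|_2\le R^{3/2}/2$. As $\Phi(\cdot,y)$ is the distance to $\Rd{\epsilon}(y)$, the triangle inequality gives, for $X,Y\in\cB$,
\begin{equation}\label{eq:lip}
0\le\ell_\omega(X)\le L,\qquad|\ell_\omega(X)-\ell_\omega(Y)|\le\|(X-Y)_\omega\|_2 .
\end{equation}

Let $h_\omega(X)=\bE\,\ell_\omega(X)-\ell_\omega(X)$, so that $n\Delta=\sum_sh_{\omega_s}$. Given $\omega$, let $G$ be a matrix of independent centered Gaussian entries, with variance $4\pi\big(\mathbf 1\{a\in\omega\}+\bP(a\in\omega)\big)$ at position $a$. Then $\bE G=0$ and $\bE\|G\|_F^2=8\pi R$.

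\begin{lemma}[Replacement]\label{lem:replace}
For every fixed continuous $F:\cB\to\bR$,
\[
\bE\max_{X\in\cB}\big[F(X)+h_\omega(X)\big]\le\bE\max_{X\in\cB}\big[F(X)+\ip{G}{X}\big].
\]
\end{lemma}

\noindent\textbf{Proof:} Let $X_0$ maximize $F$, and write $V=X-X_0$. The positive part of an $N(0,\sigma^2)$ variable has mean $\sigma/\sqrt{2\pi}$. So by \eqref{eq:lip} and Cauchy--Schwarz, for every $X\in\cB$,
\begin{equation}\label{eq:inc}
h_\omega(X)-h_\omega(X_0)\le\|V_\omega\|_2+\bE\|V_\omega\|_2
\le\sqrt{2\|V_\omega\|_2^2+2\,\bE\|V_\omega\|_2^2}
=\bE\big[\ip{G}{V}_+\,\big|\,\omega\big].
\end{equation}
Therefore
\[
\bE\max_X\big[F(X)+h_\omega(X)-h_\omega(X_0)\big]
\overset{(a)}{\le}\bE\max_X\big[F(X)+\ip{G}{V}_+\big]
\overset{(b)}{=}\bE\max_X\big[F(X)+\ip{G}{V}\big].
\]
Step $(a)$ uses \eqref{eq:inc} and moves the conditional expectation outside the maximum. For $(b)$, the maximum on its left is the larger of $\max_XF(X)$ and $\max_X[F(X)+\ip{G}{V}]$, and the choice $X=X_0$ shows that the second is at least the first. The lemma follows because $h_\omega(X_0)$ and $\ip{G}{X_0}$ have mean zero.\mybox

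\medskip
Take independent copies $(\omega_s,G_s)$ of $(\omega,G)$. For $k=1,\dots,n$, condition on all pairs except the $k$th, and apply Lemma~\ref{lem:replace} with $F=\sum_{s<k}\ip{G_s}{\cdot}+\sum_{s>k}h_{\omega_s}$. Together these $n$ inequalities give
\[
n\,\bE\max_{X\in\cB}\Delta(X)\le\bE\max_{X\in\cB}\Big\langle\sum_sG_s,X\Big\rangle
=\bE\Big\|\sum_sG_s\Big\|_F\le\sqrt{n\,\bE\|G\|_F^2}=\sqrt{8\pi Rn},
\]
where the last inequality holds because the $G_s$ are independent and centered. By \eqref{eq:lip}, changing one list changes $\max_\cB\Delta$ by at most $L/n$. Theorem~\ref{thm:mcd} now yields \eqref{eq:main}. The stated $K_2$ works because $\log(2/\delta)\ge\log2$ and $\sqrt{8\pi/\log2}+1/\sqrt2<7$.\mybox

\section{Constants and Scaling}
\subsection{Proof of Proposition~\ref{prop:const}}
In both examples below, $W=0$, each $g_j$ is the identity, and $\Theta^*$ has rank one.

\medskip\noindent\textbf{Proof of (a):} We may assume $b>1$. Take $d_1=R$, $d_2=2$ and $\lambda=b-1$. Let $\Theta^*$ have columns $y=(1,\dots,R)^\top$ and $0$. Each list is a whole column, and the loss on the second column is always zero. Every $z\in\Rd{\epsilon}(y)$ satisfies
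\[
R\|z\|_2^2\ge\sum_{i<k}(z_k-z_i)^2\ge\epsilon^2\sum_{i<k}(k-i)^2=Rb^2,
\]
with equality at $z=\epsilon q(y)$. Hence $\Phi(x,y)\ge b-\|x\|_2$.

Once the first column has been sampled, the objective in \eqref{eq:est} is at least $\lambda t+\frac12(b-t)_+^2$, where $t=\|X\|_F$. This expression has its unique minimum at $t=1$, and the matrix with columns $\epsilon q(y)/b$ and $0$ attains that value. So every minimizer has $\|\hX\|_F=1$ without any rescaling, and its loss on the first column is at least $b-1$.

Let $p$ be the fraction of training lists in the first column. By the central limit theorem, the event $0<p\le\frac12-\frac1{2\sqrt n}$ has probability above $0.15$ for large $n$. On this event $\Delta(\hX)\ge(b-1)/(2\sqrt n)$. Now take $\delta=0.1$. We have $\|\hX\|_*\le\sqrt2$, $\log^{3/4}d\le\sqrt d$ and $d\le2R$, so the right side of \eqref{eq:gkg} is at most $2(K_1+K_2)/\sqrt n$. Thus $K_1+K_2\ge(b-1)/4$.\mybox

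\medskip\noindent\textbf{Proof of (b):} Let $R\to\infty$, with $d_1=R^2$, $d_2=2$, $\epsilon=R^{-3}$ and $n=\lfloor\frac12R\log R\rfloor$. Let both columns of $\Theta^*$ be $(1,\dots,d_1)^\top$. There are no ties, and $L\le2$.

Condition on the columns of the training lists. Each position in the first column is unobserved with probability at least $(1-1/R)^n\sim R^{-1/2}$, and these events have nonpositive pairwise covariances. The number of such positions therefore has mean at least $(1-o(1))R^{3/2}$ and variance at most its mean. By Chebyshev's inequality, with probability tending to one the first column contains a set $A$ of $R$ unobserved positions. The matrices $X^\pm=\pm R^{-1/2}\mathbf 1_A$ have $\|X^\pm\|_F=\|X^\pm\|_*=1$, and their training loss is at most $\epsilon R^{3/2}=R^{-3/2}$.

A new list has positions both inside and outside $A$ with probability at least $\frac12(1-e^{-1})-o(1)>0.3$. On such a list, one of $X^\pm$ reverses the order of some pair by $R^{-1/2}$, and so has loss at least $(2R)^{-1/2}$. Hence one of $X^\pm$ has test loss at least $0.15\,(2R)^{-1/2}$, and gap at least $0.1\,R^{-1/2}$ for large $R$. For $\delta=1/2$, the right side of \eqref{eq:gkg} is $O\big((K_1+K_2)/\sqrt{R\log R}\big)$. Comparing the two proves the claim.\mybox

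\medskip\noindent\textbf{Proof of (c):} The function $\Phi(\cdot,y(\omega))$ is convex and $1$--Lipschitz, so it has a subgradient at $0$ of norm at most one. Let $U_\omega$ be the matrix that carries this vector on $\omega$ and is zero elsewhere. Then
\[
0\le\ell_\omega(X)-\ell_\omega(0)-\ip{U_\omega}{X}\le2\|X_\omega\|_2 .
\]
Use the upper bound for the test list and the lower bound for the training lists. Since $\bE\|X_\omega\|_2^2\le R/(d_1d_2)\le1/n$ on $\cB$,
\[
\max_{X\in\cB}\Delta(X)\le\Delta(0)+\Big\|\bE U_\omega-\frac1n\sum_sU_{\omega_s}\Big\|_F+\frac2{\sqrt n}.
\]
The first term has mean zero, and the second has second moment at most $1/n$. So $\bE\max_\cB\Delta\le3/\sqrt n$, and Theorem~\ref{thm:mcd} applies as before. Finally, $3/\sqrt{\log2}+L/\sqrt2\le5L$.\mybox

\subsection{Proof of Proposition~\ref{prop:scale}}
The constraints between consecutive values of $y$ imply all the others, so $\Rd{\epsilon}(y)=\Rd{0}(y)+\epsilon q(y)$. Put $\rho=R^{3/2}/2$. Adjoin to $X$ one more coordinate $t$, regarded as a member of every list, and define
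\[
\tilde\ell_\omega(X,t)=\frac1{\sqrt2}\,\operatorname{dist}\Big(X_\omega-\frac t\rho\,q(y(\omega)),\ \Rd{0}(y(\omega))\Big).
\]
The loss at margin $\epsilon$ equals $\sqrt2\,\tilde\ell_\omega(X,\epsilon\rho)$. The function $\tilde\ell_\omega$ is $1$--Lipschitz in $(X_\omega,t)$ and vanishes at the origin, so it takes values in $[0,1]$ on the Euclidean unit ball.

Appendix~\ref{app:proof} used only \eqref{eq:lip} and the fact that the lists are independent, identically distributed sets of $R$ coordinates. Hence \eqref{eq:main} holds for $\tilde\ell$, with $R+1$ in place of $R$ and $1$ in place of $L$. Because $\Rd{0}(y)$ is a cone, $\tilde\ell_\omega$ is positively homogeneous. On the same event, therefore, all $X$ and $\epsilon$ satisfy
\[
\Delta(X)\le\sqrt2\,\big(\|X\|_F+\epsilon\rho\big)\bigg(\sqrt{\frac{8\pi(R+1)}n}+\sqrt{\frac{\log(2/\delta)}{2n}}\bigg).
\]
The proposition follows from $R+1\le2R$ and $2\sqrt{8\pi/\log2}+1<14$.\mybox

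\end{document}
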